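# On the light cone of the Rényi mutual information in interacting lattice systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi mutual information $S_\alpha(A)+S_\alpha(B)-S_\alpha(AB)$ is widely used to follow the spreading of correlations, although it need not even be positive. We determine how far apart two regions must be for it to be guaranteed small, for spins on $\mathbb Z^d$ with bounded nearest-neighbor interactions that start in a product state. Let $\varepsilon=|1-1/\alpha|$, with $\alpha$ bounded away from zero. For $d=1$ the light cone is linear. For rectangles in $d=2$ its worst-case radius is of order $t\,e^{\Theta(\varepsilon t)}$. For $d\ge3$ it is linear up to a time of order $\varepsilon^{-1/(d-1)}$, after which no general light cone exists: engineered dynamics can violate subadditivity between arbitrarily distant cubes by an amount proportional to their area. Driven qubits attain the dependence on $\alpha$. For each fixed $\alpha\ne1$, time-independent Hamiltonians show the same behavior in time. We also prove that in Gibbs states, at every positive temperature, subadditivity and strong subadditivity fail by at most boundary terms.

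## I. Introduction

Entropic measures of correlation are standard probes of many-body systems. The most accessible ones are built from the Rényi entropies $S_\alpha(\rho)=(1-\alpha)^{-1}\ln\operatorname{tr}\rho^\alpha$. They are the Rényi mutual information and its conditional version,

$$\mathcal I_\alpha(A:B)=S_\alpha(A)+S_\alpha(B)-S_\alpha(AB),\tag{1}$$

$$\mathcal I_\alpha(A:B|G)=S_\alpha(AG)+S_\alpha(BG)-S_\alpha(ABG)-S_\alpha(G).\tag{2}$$

The quantity $\mathcal I_2$ has been measured with cold atoms [1,2], and $\mathcal I_{1/2}$ has been related to the negativity after a quench [3].

For $\alpha=1$, (1) and (2) are non-negative by subadditivity (SA) and strong subadditivity (SSA). For other positive $\alpha$ both properties fail [4], and negative values of (1) occur in quenched spin chains [5]. Camilo, Landi and Eliëns [6] asked when these quantities can nevertheless be trusted. For Gaussian states they proved SA at all orders for bosons and at $\alpha\le2$ for fermions, and they explored SSA numerically. They noted that the experiments involve non-Gaussian states, and proposed charting further classes of states.

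Here we consider the states produced by arbitrary local interactions. Exact SA is then unavailable, but there is a more basic requirement. After a quench from a product state, a measure of correlation should be negligible between regions that have not had time to communicate. The Lieb–Robinson bound [7,8] makes $\rho_{AB}$ exponentially close to a product outside a linear light cone, and continuity of the von Neumann entropy then makes $\mathcal I_1$ small. For $\alpha\ne1$ the argument breaks down, since the continuity bounds deteriorate exponentially with the size of the regions. Bounds on the growth of a single Rényi entropy are known [9–11], but they do not control the cancellation in (1).

We find that the answer depends on the dimension. With $\varepsilon=|1-1/\alpha|$ and $t\ge1$, the worst-case radius of the Rényi light cone is as follows.

| Dimension | Order of the radius |
|---|---|
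| $d=1$ | $t$ |
| $d=2$, rectangular regions | $t\,e^{\Theta(\varepsilon t)}$ |
| $d\ge3$, $\varepsilon t^{d-1}$ small | $t$ |
| $d\ge3$, $\varepsilon t^{d-1}$ large | infinite |

The mechanism is a competition. A signal that outruns the Lieb–Robinson velocity and reaches a whole face of $A$ is exponentially unlikely. However, if it changes the entropy of $A$ by $\Delta S$, its weight in $\|\rho_A\|_\alpha$ can be enhanced by $e^{\varepsilon\Delta S}$.

Several ingredients come from earlier work. Our cell expansion adapts the volume-tailed Lieb–Robinson bounds of McDonough, Yin, Lucas and Zhang [12], which rest on the path expansion of Chen and Lucas [13]. Fast growth along a hierarchical tree is Bouch's idea [14]. Indeed, the table parallels the known behavior of imaginary-time evolution in dimension $d-1$ [14,15]. Rare events are known to control Rényi entropies in diffusive systems [16], and Kuwahara [17] has used trees to build gapped ground states with volume-law entropy for $\alpha<1$. We are not aware of an earlier determination of the light cone of (1).

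In Sec. II we introduce a norm that measures how much an operator can change a Rényi entropy. Sec. III proves the upper bounds in the table. Sec. IV constructs matching violations of SA, first with driven qubits and then, for fixed $\alpha$, with time-independent Hamiltonians. Sec. V applies the same norm to thermal states, and Sec. VI contains final remarks.

## II. Rényi entropies and local operators

In this section we fix the setting and state the properties of our main tool.

### A. Setting

Let $\Lambda\subset\mathbb Z^d$ be finite, with a $q$-level system at each site. Distances are in the maximum norm. A bond is a pair of nearest neighbors, and $\partial Y$ is the set of bonds of $\mathbb Z^d$ with exactly one end in $Y$. All Hamiltonians have the form

$$H(s)=\sum_{\text{bonds }e}h_e(s),\qquad \|h_e(s)\|\le1,\tag{3}$$

with piecewise continuous time dependence.

Fix $\alpha_0\in(0,1/2]$ and let $\alpha\in[\alpha_0,\infty]$. Then $\varepsilon\le\varepsilon_0:=1/\alpha_0-1$, and $\varepsilon_0\ge1$. Positive constants $C,c$ depend only on $d,q,\alpha_0$ and may change from line to line. In terms of Schatten (quasi-)norms,

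$$\ln\|\rho\|_\alpha=(1/\alpha-1)\,S_\alpha(\rho).\tag{4}$$

### B. A norm for operators

Fix a region $Y$ and a purifying ancilla, which we count as part of the complement of $Y$. A vector $\psi$ is then a matrix $M_\psi$ with $\rho_Y=M_\psi M_\psi^\dagger$, so that $\|\rho_Y\|_\alpha=\|M_\psi\|_{2\alpha}^2$. For an operator $O$ on $\Lambda$ and $0\le\delta\le2\varepsilon_0$, define

$$\mu_\delta(O)=\max_{O'\in\{O,O^\dagger\}}\ \sup_{\psi\ne0}\frac{\|M_{O'\psi}\|_{2/(1+\delta)}}{\|M_\psi\|_{2/(1+\delta)}},\qquad p=\frac{2}{1+2\varepsilon_0}.$$

**Lemma 1.**

(a) $\mu_\delta$ is submultiplicative, $\mu_\delta^p$ is subadditive, and $\mu_0(O)=\|O\|$. A unitary that factorizes across the cut has $\mu_\delta=1$.

(b) $\|M_{O\psi}\|_{2\alpha}\le\mu_\varepsilon(O)\,\|M_\psi\|_{2\alpha}$.

(c) If $O$ acts on $n$ sites, then $\mu_\delta(O)\le q^{\delta n}\|O\|$.

(d) $\ln\mu_\delta(O)$ is convex in $\delta$.

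The proof is in the Appendix. If $W$ is unitary, (d) shows that $\delta^{-1}\ln\mu_\delta(W)$ is non-decreasing. Applying (b) to $W$ and $W^\dagger$, we obtain

$$\big|S_\alpha(Y)_{W\psi}-S_\alpha(Y)_\psi\big|\le\frac2\delta\ln\mu_\delta(W)\qquad(\delta\ge\varepsilon,\ \delta>0).\tag{5}$$

The case $\alpha=1$ follows by continuity.

## III. Light cones

In this section we show when the Rényi mutual information, and hence any violation of SA, is exponentially small.

**Theorem 1.** *Let a pure or mixed product state evolve under (3) for a time $t$, and let $A,B$ be at distance $r$. Then*

$$|\mathcal I_\alpha(A:B)|\le C\,|\partial A|\,e^{-cr}$$

*in each of the following cases:*

1. *$d=1$ and $r\ge C(1+t)$;*
2. *$d\ge2$, $\varepsilon t^{d-1}\le c$ and $r\ge C(1+t)$;*
3. *$d=2$, $A$ and $B$ are rectangles, and $r\ge C(1+t)e^{C\varepsilon t}$.*

### A. Cutting one bond

Fix a bond $b$. Let $U$ and $U'$ be the propagators of $H$ and $H-h_b$. As in Ref. [18], we study the unitary $W=UU'^\dagger$. It solves

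$$\dot W=\sum_{e\ne b}\mathcal L_eW-ih_bW,\qquad \mathcal L_e=-i[h_e,\cdot\,],\qquad W(0)=1.\tag{6}$$

For a set of sites $X$ disjoint from $b$, let $W[X]$ be the same operator with all bonds meeting $X$ switched off. Write $\nabla_ZW[X]=W[X]-W[X\cup Z]$. The next lemma is a variant of the nested commutator bound of Ref. [12].

**Lemma 2.** *If the balls of integer radius $\ell\ge1$ around $x_1,\dots,x_n$ are disjoint from each other and from $b$, then*

$$\|\nabla_{x_1}\cdots\nabla_{x_n}W[X]\|\le\left(\frac{(4dt)^\ell}{\ell!}\right)^n.$$

*Proof.* Call a *history* any operator obtained by solving (6) with some bonds $e\ne b$ switched off during some time intervals, and with maps $\mathcal L_e(s)$ inserted at finitely many times. The evolution between insertions preserves the operator norm. A history with $k$ insertions therefore has norm at most $2^k$.

For $y\notin b$, let $F^{y,s}$ be the history $F$ with the bonds at $y$ switched off before time $s$. Duhamel's formula gives

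$$F-F^{y,s}=\sum_{e\ni y}\int_0^s ds'\,\big(F^{y,s'}\text{ with }\mathcal L_e(s')\text{ inserted}\big),\tag{7}$$

where a bond that is already off in $F$ at time $s'$ contributes zero.

Suppose that the insertions of $F$ avoid the first ball. Apply (7) with $y=y_0:=x_1$ and $s=t$. Consider the term $F_1$ in which the bond $\{y_0,y_1\}$ is inserted at time $s_1$. We have $F_1^{y_1,s_1}=0$, because the inserted commutator then meets an operator that acts trivially on both $y_0$ and $y_1$. Hence (7) expands $F_1$ itself, and produces a bond $\{y_1,y_2\}$ at a time $s_2<s_1$. Previously visited sites are switched off at that time, so the path never returns to them and the step can be repeated.

After $\ell$ steps, $F-F^{x_1,t}$ is a sum over at most $(2d)^\ell$ paths. Each term is an integral, over a simplex of volume $t^\ell/\ell!$, of histories with $\ell$ additional insertions. This expansion changes only bonds inside the first ball, and it has the same form whatever is switched off in the other balls. Applying it to $x_1,\dots,x_n$ in turn proves the claim. ∎

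**Lemma 3.** *There is a constant $K$ with the following property. Let $\ell=\max(1,\lceil Kt\rceil)$, and let $\delta\le2\varepsilon_0$ satisfy $\delta\ell^{d-1}\le2^d\varepsilon_0$. Then, for every region $Y$,*

$$\mu_\delta(W)^p\le q^{p\delta(5\ell)^d}+1.\tag{8}$$

*If the distance $R$ from $b$ to $Y$ is at least $6\ell$, then*

$$\mu_\delta(W)^p\le1+2e^{-R/2}.\tag{9}$$

*Proof.* Tile $\mathbb Z^d$ by cubic cells of side $\ell$. The *core* is the block of $5^d$ cells centered on the cell containing an endpoint $z$ of $b$. For a set $\mathcal S$ of other cells, let $W_{\mathcal S}=W[X]$, where $X$ is everything outside the core and $\mathcal S$. Put

$$w_{\mathcal S}=\sum_{\mathcal S'\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal S'|}W_{\mathcal S'}=\Big(\prod_{Z\in\mathcal S}\nabla_Z\Big)W[X].$$

Then $W=\sum_{\mathcal S}w_{\mathcal S}$, and $w_{\mathcal S}$ is supported on the core and $\mathcal S$. Components that are not attached to the core cancel between $U$ and $U'$. Thus $w_{\mathcal S}=0$ unless the core and $\mathcal S$ form a connected set. There are at most $C^n$ such sets with $|\mathcal S|=n\ge1$.

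Among the $n$ cells, choose at least $n/3^d$ whose indices are congruent modulo 3. Sites in different chosen cells are more than $2\ell$ apart, and all of them are more than $\ell$ away from $b$. For each chosen cell, telescope $\nabla_Z$ into at most $\ell^d$ single-site differences, and apply Lemma 2. Every other $\nabla_Z$ costs a factor 2. Since $\ell^d(4dt)^\ell/\ell!\le(C/K)^\ell$, for large $K$ we get

$$\|w_{\mathcal S}\|\le2^n(C/K)^{\ell n/3^d}.$$

By Lemma 1(c), passing to $\mu_\delta$ costs a factor $q^{\delta\ell^d(n+5^d)}\le C^{\ell n}$. These constants do not depend on $K$, so we can fix $K$ such that

$$\sum_{|\mathcal S|=n}\mu_\delta(w_{\mathcal S})^p\le e^{-\ell n}\qquad(n\ge1).$$

Adding the term $w_\emptyset$, a unitary on the core, gives (8).

For (9), the terms in which no cell meets $Y$ add up to a unitary supported outside $Y$, which has $\mu_\delta=1$. A connected term of size $n$ lies at distance less than $(n+3)\ell$ from $z$. All remaining terms therefore have $n>R/\ell-3$, and they contribute at most $2e^{-(R-3\ell)}\le2e^{-R/2}$. ∎

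Suppose now that at most $N$ bonds of $\partial Y$ carry a coupling. Divide $[0,t]$ into intervals of length at most $1/K$, for which $\ell=1$. On each interval, removing these bonds one at a time writes the propagator as a product of $N$ operators of type $W$ and one factorized unitary. By (8),

$$\mu_{2\varepsilon_0}(U)\le e^{C(1+t)N}.\tag{10}$$

With (5), this gives a growth bound of the kind found in Refs. [9–11]. For a product initial state and any disjoint $A,B$, it implies

$$|\mathcal I_\alpha(A:B)|\le C(1+t)\big(|\partial A|+|\partial B|\big).\tag{11}$$

### B. The linear light cone

Let $\Lambda_1$ be the set of sites within distance $r/2$ of $A$. Its boundary has at most $Cr^d|\partial A|$ bonds. For $r\ge6$, each of them is at distance at least $r/3$ from $A\cup B$.

If these bonds are removed, the state remains a product across $\partial\Lambda_1$ and $\mathcal I_\alpha(A:B)=0$. Restore them one at a time. Each step multiplies the evolved state by an operator of type $W$, for some Hamiltonian of the form (3). By (5),

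$$|\mathcal I_\alpha(A:B)|\le\frac{Cr^d|\partial A|}{\delta}\,\max\,\ln\mu_\delta(W),\tag{12}$$

where the maximum is over these operators and over $Y\in\{A,B,AB\}$.

In cases 1 and 2 of Theorem 1, take $\delta=\max(\varepsilon,\ell^{1-d})$. The hypothesis of Lemma 3 is automatic for $d=1$. For $d\ge2$ it holds whenever $\varepsilon(Kt)^{d-1}\le1$, because $\ell\le2\max(1,Kt)$. If $r\ge18\ell$, then (9) and (12) give $|\mathcal I_\alpha|\le Cr^{2d}|\partial A|e^{-r/6}$. This proves both cases.

### C. Two dimensions

In case 3 we use the fact that a ball of radius $R$ contains at most $CR$ bonds of $\partial Y$. Let $W_R$ be $W$ with all sites outside the ball of radius $R$ around $z$ switched off, and put $\Delta_R=W_{R+1}-W_R$.

Telescope $\Delta_R$ over the $8(R+1)$ sites of the outer shell, and apply Lemma 2 with $n=1$ and $\ell=R-1$. Also apply (10) to the propagators that make up $W_R$ and $W_{R+1}$. For $R\ge2$ this gives

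$$\|\Delta_R\|\le\left(\frac{C(1+t)}R\right)^R,\qquad \mu_{2\varepsilon_0}(\Delta_R)\le e^{C(1+t)R}.$$

Take $\delta=\max(\varepsilon,(1+t)^{-1})$ and interpolate by Lemma 1(d), with weight $\delta/2\varepsilon_0\le1/2$ on the second bound. For $R\ge C(1+t)$ we obtain

$$\mu_\delta(\Delta_R)\le\left(\frac{C(1+t)}R\right)^{R/2}e^{C\delta(1+t)R}.$$

Since $\delta(1+t)\le\varepsilon t+\varepsilon_0$, this is at most $e^{-R/p}$ once $R\ge C(1+t)e^{C\varepsilon t}$.

Finally, write $W=W_{R_0}+\sum_{R\ge R_0}\Delta_R$ with $R_0=\lceil r/3\rceil-1$. The unitary $W_{R_0}$ is supported outside $Y$, so $\mu_\delta(W)^p\le1+Ce^{-r/3}$. As $1/\delta\le1+t\le r$, Eq. (12) completes the proof of Theorem 1. ∎

## IV. Violations of subadditivity at large distances

In this section we show that the restrictions in Theorem 1 are necessary. Throughout, $d\ge2$ and $\alpha\ne1$. The regions $A,B$ are cubes of side $L$ at distance $2L$, where $L$ is a power of two.

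**Theorem 2.** *Let $\varepsilon t^{d-1}\ge C$ and $L\ge t$. If $d=2$, assume also that $L\le t\,e^{c\varepsilon t}$. For either choice of sign, there are a time-dependent qubit Hamiltonian (3) and a pure product initial state such that, at time $t$,*

$$\pm\,\mathcal I_\alpha(A:B)\ge c\,t\,L^{d-1}.\tag{13}$$

**Theorem 3.** *Fix $\alpha\ne1$. For all large $L$ and either sign, (13) is attained by a time-independent Hamiltonian (3) with $q=8$ and a pure product initial state. The time satisfies $1\le t\le C_\alpha\ln L$ if $d=2$, and $1\le t\le C_\alpha$ if $d\ge3$.*

By (11), the size in (13) is the largest possible, even for adjacent cubes. Since the total state is pure, $\mathcal I_\alpha(A:B|G)=\mathcal I_\alpha(A:B)$ when $G$ is the rest of the lattice. Thus SSA is violated by the same amount.

### A. A rare signal

Write $D=d-1$ and use coordinates $(x,y)\in\mathbb Z^D\times\mathbb Z$. Let $Q=\{0,\dots,L-1\}^D$ and $A=Q\times\{1,\dots,L\}$. A control qubit sits at the *root* $x=(-L,0,\dots,0)$, $y=0$.

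**Lemma 4.** *Suppose that a Hamiltonian is diagonal in the control qubit and otherwise acts only on sites with $x_1>-L$, which start in a pure product state. Let $\sigma_0,\sigma_1$ be the final states of $A$ for the two values of the control. Assume that, for some $P>0$:*

- *if $\alpha<1$, $\sigma_0$ is pure and $\sigma_1\ge P\omega$, where $\omega$ is maximally mixed on a subspace of dimension $2^M$;*
- *if $\alpha>1$, $\sigma_0$ is maximally mixed on such a subspace and $\sigma_1\ge P\omega$, where $\omega$ is pure.*

*Then a doubled system, started in a pure product state, attains either sign in*

$$\pm\,\mathcal I_\alpha(A:B)\ge M\ln2-\varepsilon^{-1}\big(\ln(1/P)+C\big),\tag{14}$$

*provided the right side is positive.*

*Proof.* In both cases $\Phi:=\|\sigma_1\|_\alpha/\|\sigma_0\|_\alpha\ge P\,2^{\varepsilon M}$, which exceeds 1 by the last hypothesis. Reflect the system in the hyperplane $x_1=-L$, and let $B$ be the image of $A$. The two copies share only the control. The second copy can be made to respond either to the control or to its negation. Starting the control in a suitable superposition, we obtain either of the states

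$$\rho'_{AB}=\tfrac12(\sigma_0\otimes\sigma_1+\sigma_1\otimes\sigma_0),\qquad \rho''_{AB}=(1-\Phi^{-1})\,\sigma_0\otimes\sigma_0+\Phi^{-1}\sigma_1\otimes\sigma_1.$$

For positive matrices, $\|X_1+X_2\|_\alpha$ lies between $\max_i\|X_i\|_\alpha$ and $\kappa=2^{1/\alpha_0}$ times this value. Hence the ratio $\|\rho_A\|_\alpha\|\rho_B\|_\alpha/\|\rho_{AB}\|_\alpha$ is at least $\Phi/\kappa^2$ for $\rho'$ and at most $\kappa^2/\Phi$ for $\rho''$. By (4), its logarithm is $(1/\alpha-1)\mathcal I_\alpha$. ∎

The signal will travel along a tree in the plane $y=0$.

**Lemma 5.** *Let $\ell\le L$ be a power of two. There is a tree $\mathcal T$, consisting of a straight stem from the root to the origin and a spanning tree of $Q$, with weights $\theta_e\in(0,1]$ such that:*

- *the weights along any path from the root sum to at most $(3D+1)\ell$;*
- *$\sum_e\ln(1/\theta_e)\le CL^D\gamma$, where $\gamma=\ln(2L/\ell)$ for $d=2$ and $\gamma=\ell^{2-d}$ for $d\ge3$.*

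*Proof.* Write $L=2^k$ and $\ell=2^j$. For a bond $e$ of $Q$, let $v(e)$ be the largest $v\le k$ such that $2^v$ divides all $D-1$ coordinates transverse to $e$. On the stem put $v(e)=k$. Set $\theta_e=\min(1,\ell^24^{-v(e)})$.

Any point of $Q$ can be reached from the origin by adding the binary digits of its coordinates in decreasing order of significance. The digits of value $2^v$ require at most $D2^v$ bonds, all with $v(e)\ge v$. This path has weight at most $D\sum_v2^v\min(1,\ell^24^{-v})\le3D\ell$. The stem has weight at most $\ell$. A shortest-path tree therefore has the first property.

At most $DL^D2^{-v(D-1)}$ bonds of $Q$ have $v(e)\ge v$. Consequently

$$\sum_e\ln\frac1{\theta_e}\le\ln4\,\Big[L(k-j)+DL^D\sum_{v=j+1}^k2^{-v(D-1)}\Big]\le CL^D\gamma.\qquad∎$$

### B. Driven qubits

We now prove Theorem 2. All qubits other than the control start in $|0\rangle$. Write $n=|1\rangle\langle1|$, and let $\sigma^x$ be the Pauli matrix.

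For each edge $e=(u,v)$ of $\mathcal T$, directed away from the root, switch on $n_u\sigma^x_v$ for a time $\pi\theta_e/2$. The pulse begins when the pulse on the edge into $u$ ends, or at time zero if $u$ is the root. This stage takes a time at most $C\ell$. If the control is 0, nothing happens. If it is 1, the whole tree ends in state 1 with probability

$$P=\prod_e\sin^2(\pi\theta_e/2)\ge\prod_e\theta_e^2\ge e^{-CL^D\gamma}.$$

Next, for each $x\in Q$, regard the qubit $(x,0)$ as a flag for the column $\{x\}\times\{-\ell,\dots,\ell\}$. Move the flag to one end of the column and sweep it to the other. On the way, let it control the preparation of $\ell$ Bell pairs on the remaining $2\ell$ qubits. The pairs are prepared if the flag is 1 when $\alpha<1$, and if it is 0 when $\alpha>1$. Then permute the column so that the flag returns to $y=0$ and each pair has one member in $A$. Odd-even transposition sorting does this in at most $2\ell+1$ layers of swaps.

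The columns are processed in parallel by nearest-neighbor circuits of depth at most $C\ell$. The whole protocol therefore takes a time at most $C_1\ell$, for a constant $C_1\ge1$. Projecting the flags, which lie outside $A$, onto 1 shows that Lemma 4 applies with $M=\ell L^D$. Since $L^D\gamma\ge\ln2$, the right side of (14) is at least

$$L^D\big(\ell\ln2-C\gamma/\varepsilon\big).$$

Let $\ell$ be the largest power of two with $C_1\ell\le t$, and set $H=0$ after the protocol ends. For $d\ge3$ we have $\gamma/(\varepsilon\ell)\le C/(\varepsilon t^{d-1})$. For $d=2$ we have $\gamma\le c\varepsilon t+\ln(4C_1)$ and $\ell>t/2C_1$. With suitable constants in the hypotheses of Theorem 2, the second term is at most half of the first in both cases. This proves (13). ∎

### C. Time-independent Hamiltonians

For Theorem 3, each site carries three qubits: a tree qubit, a species label $\mathsf a$ or $\mathsf b$, and a spin. We first replace the column circuit by a version of the perfect transfer chain of Ref. [19].

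The column over $x\in Q$ has sites $i=1,\dots,2m$ at heights $y=i-m$, where $m\le L$. If the species at $i,i+1$ are $(\mathsf a,\mathsf b)$, the operator $T_i$ exchanges these two species labels together with their spins. Otherwise it gives zero. The middle operator $T_m$ also applies to the two spins a fixed unitary that maps $|00\rangle$ to a Bell pair. Put

$$H^{\rm col}=\frac{J_++J_+^\dagger}{2m},\qquad J_+=\sum_{i=1}^{2m-1}\sqrt{i(2m-i)}\;T_i.$$

The column starts in the state $|{\rm lo}\rangle$, with species $\mathsf a^m\mathsf b^m$ and all spins 0.

Number the particles of each species starting from the middle. Then $\mathsf a_k$ and $\mathsf b_l$ can be exchanged only on the bond $m-k+l$. The spin state is therefore determined by the species configuration: $\mathsf a_k$ and $\mathsf b_k$ form a Bell pair if they have passed each other, and are in $|00\rangle$ otherwise. In particular, the state $|{\rm hi}\rangle$ with species $\mathsf b^m\mathsf a^m$ has $m$ Bell pairs across the middle bond.

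On the span of these states, the $T_i$ are ordinary hard-core hopping operators. If $\nu_i$ indicates species $\mathsf a$ at site $i$, then $[T_i,T_j^\dagger]=\delta_{ij}(\nu_{i+1}-\nu_i)$. Thus $J_+$ generates $\mathfrak{su}(2)$, with $J_z=\sum_i(i-m-\frac12)\nu_i$. The states $|{\rm lo}\rangle$ and $|{\rm hi}\rangle$ are the extreme vectors of a multiplet of spin $m^2/2$. With $t=\pi m$ and $g(s)=\cos^{m^2}(s/2m)$, we have

$$\langle{\rm lo}|e^{-isH^{\rm col}}|{\rm lo}\rangle=g(s),\qquad\langle{\rm hi}|e^{-i(t-s)H^{\rm col}}|{\rm lo}\rangle=(-i)^{m^2}g(s).\tag{15}$$

Note that $g\ge0$ on $[0,t]$ and $g\ge7/8$ on $[0,1]$.

Let $H_x$ be $H^{\rm col}$ with its middle term multiplied by $n_x$ if $\alpha<1$, and by $1-n_x$ if $\alpha>1$. Here $n_x$ refers to the tree qubit at $(x,0)$. When the middle term is off, $H_x$ annihilates $|{\rm lo}\rangle$. Take the tree of Lemma 5 with $\ell=1$, which has $N\le2L^D$ edges, and define

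$$H_\lambda=\sum_{x\in Q}H_x+\lambda\sum_{(u,v)\in\mathcal T}n_u\sigma_v^x,\qquad0\le\lambda\le1/t.$$

The tree qubits other than the control start in $|0\rangle$. If the control is 0 they never change, so by (15) the state $\sigma_0$ at time $t$ is as required in Lemma 4, with $M=mL^D$.

Let the control be 1. Let $f(\lambda)$ be the amplitude that, at time $t$, all tree qubits are 1 and all columns are in $|{\rm hi}\rangle$ (for $\alpha<1$) or $|{\rm lo}\rangle$ (for $\alpha>1$). This component is selected by a projector outside $A$, which tests the tree qubits and the species in the lower half of each column. Hence Lemma 4 applies with $P=|f(\lambda)|^2$. It remains to find a value of $\lambda$ at which $f$ is not suppressed by interference.

The function $f$ is entire, with $|f(\lambda)|\le e^{|\lambda|tN}$. At order $\lambda^N$ of the Dyson series, each non-root tree qubit $v$ flips exactly once, at a time $s_v$ later than that of its parent. By (15), all contributions have the same phase. The coefficient of $\lambda^N$ therefore has modulus

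$$\int\prod_{x\in Q}g(s_x)\prod_vds_v\ \ge\ (7/8)^{L^D}\prod_{e}\frac{\theta_e}{3D+1}\ \ge\ e^{-CL^D\gamma}.$$

For the first inequality we restricted each increment $s_v-s_u$ to $[0,\theta_e/(3D+1)]$, which keeps all times in $[0,1]$.

Put $F(\zeta)=f(\zeta/t)$. Cauchy's estimate gives $\max_{|\zeta|=1}|F|\ge t^{-N}e^{-CL^D\gamma}$. Now consider the disc $|\zeta|<3$ slit along $[0,1]$. Seen from the unit circle, the slit has harmonic measure at least an absolute constant $\eta>0$. We have $|F|\le e^{3N}$ on the disc and $|F|\le1$ on the slit. Since $\ln|F|$ is subharmonic, the two-constants theorem [20] gives

$$\max_{|\zeta|=1}|F|\le e^{3N}\Big(\max_{[0,1]}|F|\Big)^{\eta}.$$

So some $\lambda\in[0,1/t]$ has $\ln(1/P)\le CL^D(\gamma+\ln t)$. The right side of (14) is then at least

$$L^D\big[m\ln2-C\varepsilon^{-1}(\gamma+\ln\pi m)\big].$$

Here $\gamma=\ln2L$ for $d=2$ and $\gamma=1$ for $d\ge3$. Choosing $m=\lceil C_\alpha\gamma\rceil$ with $C_\alpha$ large proves Theorem 3. ∎

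## V. Thermal states

In this section we prove the equilibrium counterpart of (11). For $\alpha=1$ there is the thermal area law of Ref. [21]. Versions for Rényi divergences, which differ from (1), were obtained under additional hypotheses in Ref. [22].

**Theorem 4.** *Let $\rho\propto e^{-\beta H}$, with $0<\beta<\infty$ and $H$ a time-independent Hamiltonian (3). Let $\tau_Y\propto e^{-\beta H_Y}$, where $H_Y$ contains the bonds inside $Y$. For $\alpha\ne1$ and every region $Y$,*

$$|S_\alpha(\rho_Y)-S_\alpha(\tau_Y)|\le C\varepsilon^{-1}(1+\beta)\,|\partial Y|.\tag{16}$$

*Consequently, for disjoint $A,B,G$, with $G$ possibly empty,*

$$|\mathcal I_\alpha(A:B|G)|\le C\varepsilon^{-1}(1+\beta)\big(|\partial A|+|\partial B|+|\partial G|\big).$$

*Proof.* Put $H_0=H_Y+H_{Y^c}$, $\tilde\rho=\operatorname{tr}_{Y^c}e^{-\beta H}$ and $\tilde\tau=\operatorname{tr}_{Y^c}e^{-\beta H_0}$. The traces of $\tilde\rho$ and $\tilde\tau$ agree within a factor $e^{\beta|\partial Y|}$. By (4), it suffices to compare their Schatten norms.

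For a unit vector $\phi$ on $Y$, Jensen's inequality in an eigenbasis of $H_{Y^c}$ gives

$$\langle\phi|\tilde\rho|\phi\rangle\ge e^{-\beta|\partial Y|-\beta\langle\phi|H_Y|\phi\rangle}\operatorname{tr}e^{-\beta H_{Y^c}}.$$

By the min-max principle, each eigenvalue of $\tilde\rho$ is at least $e^{-\beta|\partial Y|}$ times the corresponding eigenvalue of $\tilde\tau$. This is one direction.

For the other, write $E=e^{-sH}e^{sH_0}$ as a product of at most $|\partial Y|$ factors $E_b=e^{-s(H'+h_b)}e^{sH'}$. They satisfy $\partial_sE_b=-[H',E_b]-h_bE_b$. At order $k$, the Taylor series has at most $(2d)^k(k+1)!$ nonzero terms, each of norm at most $(2s)^k/k!$. Each is supported on one of at most $C^k$ connected sets of at most $k+2$ sites. Grouping terms by support and using Lemma 1(c), we get

$$\mu_\varepsilon(E_b)^p\le1+\sum_{k\ge1}C^k(Cs)^{pk}\le2$$

for $s$ below a constant $s_0$. The same bound holds for $\|E_b\|^p$.

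Take $n=\lceil\beta/2s_0\rceil$ and $s=\beta/2n$. Consider

$$F(z)=Ee^{-z_1H_0}\cdots Ee^{-z_nH_0},\qquad\mathcal N(F)=\|\operatorname{tr}_{Y^c}FF^\dagger\|_\alpha^{1/2}.$$

Regarding $F$ as a vector on $\Lambda$ and an ancilla, we have $\mathcal N(OFO')\le\mu_\varepsilon(O)\,\mathcal N(F)\,\|O'\|$. By the three-lines inequality (17) of the Appendix, $\sup_{\operatorname{Im}z}\ln\mathcal N(F(z))$ is convex in $\operatorname{Re}z$.

At a vertex of the simplex $\operatorname{Re}z_i\ge0$, $\sum_i\operatorname{Re}z_i=\beta/2$, all but one of the exponentials are factorized unitaries. There $\mathcal N(F)\le2^{n|\partial Y|/p}\|\tilde\tau\|_\alpha^{1/2}$. The same bound thus holds at the center of the simplex, where $F=e^{-\beta H/2}$ and $\mathcal N(F)^2=\|\tilde\rho\|_\alpha$. This proves (16).

Finally, removing one bond changes each eigenvalue of a Gibbs state by a factor at most $e^{2\beta}$. So $S_\alpha(\tau_Y)$ is additive over disjoint regions up to $2\beta/\varepsilon$ per connecting bond, and the bulk terms cancel in (2). ∎

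## VI. Final remarks

We have determined the worst-case light cone of the Rényi mutual information after a quench from a product state, for nearest-neighbor spin systems in every dimension. In one dimension it is linear at every fixed $\alpha>0$. In higher dimensions a linear cone is guaranteed only up to a time of order $|1-1/\alpha|^{-1/(d-1)}$, which diverges at the von Neumann point. For the experimentally accessible case $\alpha=2$ in three dimensions, SA can fail by an amount of order $L^2$ between cubes at distance $2L$, after a time independent of $L$. No usable signal is transmitted, since Theorem 1 with $\alpha=1$ makes the von Neumann mutual information of the same state exponentially small in $L$.

The effect is absent from two common families of solvable models. Local quantum circuits have a strict light cone. For a fermionic Gaussian product state under a bounded nearest-neighbor quadratic Hamiltonian, the block of the covariance matrix connecting $A$ and $B$ has norm at most $\sum_{n\ge r}(Ct)^n/n!$. The entropy is a sum of a Hölder continuous function over the eigenvalues of that matrix [6]. Weyl's inequality then gives $|\mathcal I_\alpha|\le C_\alpha(|A|+|B|)e^{-c_\alpha r}$ outside a linear cone, in every dimension.

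Our examples are engineered and are not translation invariant. Whether a generic translation-invariant interacting model develops a superlinear Rényi light cone remains open.

## Appendix: Properties of the norms $\mu_\delta$

Here we prove Lemma 1. Write $u=2/(1+\delta)\in[p,2]$.

(a) The $p$-th power of a Schatten quasi-norm of index at least $p$ is subadditive. The other statements follow directly from the definition.

(b) For $\alpha\le1$ we have $2\alpha=2/(1+\varepsilon)$. For $\alpha>1$, the index $2\alpha=2/(1-\varepsilon)$ is dual to $2/(1+\varepsilon)$. The norm of $O$ for the first index then equals the norm of $O^\dagger$ for the second.

(c) The argument is a form of weak subadditivity [23]. Let $k\le q^n$ be the dimension of the part of the support of $O$ that lies in $Y$. Then $M_\psi$ is a column of $k$ blocks $M_i$. Moving those sites to the other side of the cut turns it into a row $M'$ of the same blocks.

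Since $u/2\le1$, on positive matrices $\|\cdot\|_{u/2}$ is superadditive and $\operatorname{tr}(\cdot)^{u/2}$ is subadditive. Hence both $\|M_\psi\|_u$ and $\|M'\|_u$ lie between

$$a=\Big(\sum_i\|M_i\|_u^2\Big)^{1/2}\qquad\text{and}\qquad\Big(\sum_i\|M_i\|_u^u\Big)^{1/u}\le k^{\delta/2}a.$$

On $M'$ the operator $O$ acts by one-sided multiplication, which costs at most $\|O\|$. Moving the sites across the cut and back costs at most $k^\delta$.

(d) This is Riesz–Thorin interpolation for Schatten classes [24]. We include the argument because the indices may be smaller than one. Let $1/u=(1-\theta)/u_0+\theta/u_1$, and let $F$ be a bounded analytic matrix function on the strip $0\le\operatorname{Re}z\le1$, with singular values $s_i$. Write the harmonic measure at $\theta$ as $\omega=(1-\theta)\omega_0+\theta\omega_1$, where $\omega_j$ is a probability measure on $\operatorname{Re}z=j$.

Each function $\ln(s_1\cdots s_k)=\ln\|\wedge^kF\|$ is subharmonic. Thus the sequence $s_i(F(\theta))$ is weakly log-majorized by $g_i=\exp\int\ln s_i\,d\omega$. By Jensen's inequality,

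$$\|F(\theta)\|_u^u\le\sum_ig_i^u\le\sum_i\Big(\int s_i^{u_0}d\omega_0\Big)^{u(1-\theta)/u_0}\Big(\int s_i^{u_1}d\omega_1\Big)^{u\theta/u_1}.$$

Hölder's inequality now gives

$$\|F(\theta)\|_u\le\sup_y\|F(iy)\|_{u_0}^{1-\theta}\ \sup_y\|F(1+iy)\|_{u_1}^{\theta}.\tag{17}$$

For $u_0=u_1=\infty$ this is the usual three-lines theorem.

Given a matrix $M$ with polar decomposition $V|M|$ and $\|M\|_u=1$, set $M(z)=V|M|^{u[(1-z)/u_0+z/u_1]}$. Then $\|M(j+iy)\|_{u_j}=1$ for $j=0,1$. Applying (17) to the images of $M(z)$ under $O$ and $O^\dagger$ proves (d). ∎
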